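# Convex Games with Arbitrary Curvature in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization on a weakly compact convex subset of a Banach space, when the adversary is confined to a class of Lipschitz losses that the player does not know. A *curvature class* is obtained from an arbitrary family of $\frac13$-Lipschitz convex functions by adding all linear functions of norm at most $\frac23$. We determine the $T$-round minimax regret of every curvature class up to a factor $O(\log\log T)$, and give one strategy that comes within this factor on all of them at once. The constants are universal, and no strategy can avoid the factor $\log\log T$, even on an interval. In a Hilbert space the same guarantee is attained efficiently, from gradients alone. In a superreflexive space, our strategy also competes on any class of 1-Lipschitz convex losses with the minimax regret of a slight linear enlargement of that class. Finally, we find the minimax regret up to constants for uniformly convex losses with changing exponents, when the exponents are bounded, are at least a martingale cotype of the space, and the Lipschitz bound is large enough. This closes a gap left by Sridharan and Tewari.

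## 1 Introduction

In online convex optimization [2], a player chooses points $\mathbf w_1,\dots,\mathbf w_T$ from a convex set $\mathcal W$. After each choice an adversary reveals a convex loss from a class $\mathcal F$. The player's *regret* is the amount by which its total loss exceeds that of the best fixed point. The smallest regret that can be guaranteed is the minimax value $V_T(\mathcal F)$.

This value is understood for a short list of classes. On a Hilbert ball it has order $\sqrt T$ for Lipschitz losses and $\log T$ for strongly convex ones [2, 3, 4]. Sridharan and Tewari [1] set out to explain such rates through the geometry of a Banach space and the curvature of the losses. They related the linear game to martingale type,¹ bounded the value for $q$-uniformly convex losses, and designed a strategy that adapts to a changing $q$. Their bounds for uniformly convex losses do not match, and they posed the gap as an open problem.

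We address the two general questions behind their work. What is the value when the curvature of the losses is arbitrary, varying with position, direction and scale? Can a single strategy attain that value without being told the class?

The second question needs a restriction, since a class can give away the solution. On the unit ball of $\ell_2$, take $\ell_t(\mathbf w)=|w^{(t)}-\epsilon_t/\sqrt T|$ with random signs $\epsilon_t$. Every strategy has expected regret at least $\sqrt T$, although the class $\{\ell_1,\dots,\ell_T\}$ has value zero. We therefore let the adversary add linear functions, which leaves curvature unchanged. Write $\mathcal F_\rho$ for the class obtained by adding to $\mathcal F$ all linear functions of norm at most $\rho$. A curvature class has the form $\mathcal G_{2/3}$, where $\mathcal G$ is any family of $\frac13$-Lipschitz convex functions.

We attach to each class a sequence of numbers $\mathcal R_n$, which measure how much the Legendre transforms of averages of its losses grow along martingales. Our main result (Theorem 5) is that, for every curvature class,

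$$
c\,\max_{n\le T}\ \mathcal R_n\log\frac{eT}{n}\ \le\ V_T(\mathcal F)\ \le\ 3\sum_{2^k<T}\mathcal R_{2^k}.
$$

The two sides differ by a factor $O(\log\log T)$. The upper bound is achieved by a form of Mirror Descent that knows neither $\mathcal F$ nor $T$. Every strategy loses a factor $\Omega(\log\log T)$ on some curvature class on an interval (Theorem 9). So the worst-case price of not knowing the class is exactly of order $\log\log T$.

The main new ingredient is the lower bound. We show that a single martingale which is hard at time scale $n$ can be used to force comparable regret at *every* later dyadic scale, within one play of the game. One consequence is a converse to the classical fast rate: a curvature class has logarithmic regret only if its members are strongly convex. Another is a guarantee for all 1-Lipschitz classes in superreflexive spaces, in terms of $V_T(\mathcal F_\rho)$ for any $\rho\in(0,1]$.

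The same strategy is optimal up to constants for uniformly convex losses with changing exponents, under the conditions of Theorem 10. In particular, the exponent in the lower bound of [1] is the correct one.

Earlier results on universality are of two kinds. Srebro, Sridharan and Tewari [5] and Gatmiry, Schneider and Jegelka [6] show that a suitable regularizer is nearly optimal for a known linear game. The algorithms of [7, 8, 9, 10, 11] adapt to prescribed forms of curvature, chiefly strong convexity and exp-concavity. As far as we know, neither kind yields a comparison with the minimax value of an arbitrary curvature class.

Several of our tools are borrowed. Abernethy et al. [12] expressed regret as a gap in Jensen's inequality, and adversaries whose mean follows the past are familiar from quadratic games [4, 12]. Our strategy combines the relaxations and localization of Rakhlin, Shamir and Sridharan [13] with offset complexities [14, 15]. Our Hilbert space algorithm follows the design of [8, 9], with a new weighting of the rounds. For stochastic optimization, a related notion of adaptivity appears in [16], and uniformly convex objectives are treated in [17].

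Section 2 fixes notation and Section 3 gives the strategy. Section 4 proves the lower bound and the main theorem, and Section 5 treats general classes. Section 6 shows that $\log\log T$ is necessary. Sections 7 and 8 concern uniformly convex losses and Hilbert spaces, and Section 9 discusses what remains open. Four auxiliary lemmas are proved in the appendix.

¹ The technical report [1] is phrased in terms of Rademacher type. Its published version uses martingale type, as we do.

## 2 Preliminaries

### 2.1 Regret and Minimax Value

Let $\mathfrak B$ be a real Banach space with dual $(\mathfrak B^\star,\|\cdot\|_\star)$. Let $\mathcal W\subset\mathfrak B$ be convex and weakly compact, with diameter $D>0$. Any closed bounded convex subset of a reflexive space is weakly compact.

A *loss* is a Lipschitz convex function on $\mathcal W$, and $\mathrm{cvx}$ is the set of 1-Lipschitz losses. Every loss attains its minimum. An $L$-Lipschitz loss extends to an $L$-Lipschitz convex function on $\mathfrak B$, so it has a subgradient of norm at most $L$ at each point.

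A strategy $W$ chooses $\mathbf w_t\in\mathcal W$ as a function of $\ell_1,\dots,\ell_{t-1}$. For a nonempty class of losses $\mathcal F$, put

$$
\mathrm{Reg}(W,\ell_{1:T})=\sum_{t=1}^T\ell_t(\mathbf w_t)-\min_{\mathbf u\in\mathcal W}\sum_{t=1}^T\ell_t(\mathbf u),
$$

$$
\mathrm{Reg}_T(W,\mathcal F)=\sup_{\ell_{1:T}\in\mathcal F^T}\mathrm{Reg}(W,\ell_{1:T}),\qquad V_T(\mathcal F)=\inf_W\mathrm{Reg}_T(W,\mathcal F).
$$

Our lower bounds use random sequences drawn in advance, so they also apply to randomized players.

**Definition 1.** *For $\rho\ge0$, let $\mathcal F_\rho=\{f+\mathbf x: f\in\mathcal F,\ \mathbf x\in\mathfrak B^\star,\ \|\mathbf x\|_\star\le\rho\}$. A curvature class is a class $\mathcal G_{2/3}\subseteq\mathrm{cvx}$, where $\mathcal G$ is a nonempty set of $\frac13$-Lipschitz losses.*

Throughout, $T\ge16$ and $\lambda_n=\log(eT/n)$. The letters $c,C$ denote positive universal constants. An integer is *dyadic* if it is one of $1,2,4,\dots$. Comparison with an integral gives

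$$
\sum_{\text{dyadic }n\le T}\frac1{\lambda_n}\le C\log\log T,\qquad \sum_{t=1}^T\frac1{t\lambda_t}\le C\log\log T. \tag{1}
$$

### 2.2 Walks, Conjugates and Uniform Convexity

An *$(n,h)$-walk* is a martingale $Z_i=Z_0+\sum_{j\le i}\epsilon_j\mathbf x_j$, $0\le i\le n$, in $\mathfrak B^\star$. Here $Z_0$ is deterministic, the $\epsilon_j$ are independent uniform signs, and $\mathbf x_j$ is a function of $\epsilon_{1:j-1}$ with $\|\mathbf x_j\|_\star\le h$. For a loss $f$, define

$$
f^*(\mathbf z)=\max_{\mathbf u\in\mathcal W}\{\langle\mathbf z,\mathbf u\rangle-f(\mathbf u)\},\qquad \mathrm{Gap}_f(Z)=\mathbb E f^*(Z_n)-f^*(Z_0).
$$

**Definition 2.** *Let $\Omega_n(f)$ be the supremum of $n\,\mathrm{Gap}_f(Z)$ over $(n,2/n)$-walks starting at $0$. Let $\mathcal R_n(\mathcal F)$ be the supremum of $n\,\mathrm{Gap}_f(Z)$ over all $f\in\mathrm{conv}\,\mathcal F$ and all $(n,2/n)$-walks, with any starting point.*

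Adding a linear function to $f$ translates $f^*$. Hence $\mathcal R_n(\mathcal F_\rho)=\mathcal R_n(\mathcal F)$.

Fix a maximizer $\mathbf u(\mathbf z)$ in the definition of $f^*(\mathbf z)$, and set

$$
\Delta_f(\mathbf y,\mathbf z)=f^*(\mathbf y)-f^*(\mathbf z)-\langle\mathbf y-\mathbf z,\mathbf u(\mathbf z)\rangle .
$$

Then $0\le\Delta_f(\mathbf y,\mathbf z)\le D\|\mathbf y-\mathbf z\|_\star$. For a finitely valued martingale $X$ and bounded stopping times $s\le t$,

$$
\mathbb E f^*(X_t)-\mathbb E f^*(X_s)=\mathbb E\,\Delta_f(X_t,X_s). \tag{2}
$$

Let $\mathbf g$ be a subgradient of $f$ at $\mathbf w$, and let $\mathbf e$ be a unit functional norming $\mathbf u-\mathbf w$. Testing $f^*(\mathbf g+h\mathbf e)$ at $\mathbf u$ and $f^*(\mathbf g-h\mathbf e)$ at $\mathbf w$ shows that the $(1,h)$-walk from $\mathbf g$ to $\mathbf g\pm h\mathbf e$ satisfies

$$
2\,\mathrm{Gap}_f(Z)\ge h\|\mathbf u-\mathbf w\|-\big(f(\mathbf u)-f(\mathbf w)-\langle\mathbf g,\mathbf u-\mathbf w\rangle\big). \tag{3}
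$$

To *subdivide* step $i$ of a walk by an integer $b\ge1$, run a fresh simple random walk on $\mathbb Z$ from $0$ until it hits $\pm b$. Move by $\pm\mathbf x_i/b$ along with it, and let $\epsilon_i$ be its exit side. The duration has mean $b^2$ and variance $\frac23b^2(b^2-1)\le b^4$. By symmetry, the duration is independent of $\epsilon_i$.

Let $m_n$ be the supremum of $\mathbb E\|Z_n\|_\star$ over $(n,1)$-walks from $0$. Up to constants, this is the value of the linear game on the unit ball [1].

As in [1], a function $f$ is *$(\sigma,q)$-uniformly convex* if, for all $\theta\in[0,1]$ and all $\mathbf u,\mathbf v$ in its domain,

$$
f(\theta\mathbf u+(1-\theta)\mathbf v)\le\theta f(\mathbf u)+(1-\theta)f(\mathbf v)-\frac{\sigma\theta(1-\theta)}q\|\mathbf u-\mathbf v\|^q .
$$

A space has *M-type $p$* if $\mathbb E\|\sum\mathbf d_t\|^p\le K\sum\mathbb E\|\mathbf d_t\|^p$ for some $K$ and all finite martingale difference sequences. It has *M-cotype $q$* if the reverse comparison holds with exponent $q$.

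We use the following known facts [19, 20, 1]. Suppose $\mathfrak B$ is superreflexive, and let $p^\star$ be the supremum of the M-types of $\mathfrak B^\star$. Then $p^\star>1$ and $m_n=n^{1/p^\star+o(1)}$, and $\mathfrak B$ has M-cotype $q$ for every $q>q^\star=p^\star/(p^\star-1)$. A space of M-cotype $q$ carries a $(1,q)$-uniformly convex function $\psi$ with $0\le\psi\le K\|\cdot\|^q$ for some $K$.

## 3 Strategy for the Player

The strategy restarts at dyadic times. At each restart it uses the sum of all past losses as a regularizer, and smooths the conjugate of that sum by the worst possible walk.

**Algorithm 1** Restarted Mirror Descent (RMD)

- Play any $\mathbf w_1\in\mathcal W$ and receive $\ell_1$.
- For $n=1,2,4,\dots$:
  - Set $F_n=\ell_1+\dots+\ell_n$ and $\mathbf x=0$.
  - Define $\Psi_j(\mathbf z)=\sup\{\mathbb E F_n^*(Z_j): Z\text{ is a }(j,2)\text{-walk from }\mathbf z\}$ for $0\le j\le n$.
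  - For $t=n+1,\dots,2n$: play $\mathbf w_t\in\partial\Psi_{2n-t}(\mathbf x)$ and receive $\ell_t$. Update $\mathbf x\leftarrow\mathbf x-\mathbf g_t$, where $\mathbf g_t\in\partial\ell_t(\mathbf w_t)$ and $\|\mathbf g_t\|_\star\le1$.

Each $\Psi_j$ is convex and satisfies $\Psi_j(\mathbf z+\mathbf y)-\Psi_j(\mathbf z)\le\max_{\mathbf u\in\mathcal W}\langle\mathbf y,\mathbf u\rangle$. Its subgradients therefore exist and lie in the weak-star closure of $\mathcal W$ in the bidual. By weak compactness this closure is $\mathcal W$, so the moves are legal.

**Proposition 3.** *For all $\ell_1,\dots,\ell_T\in\mathrm{cvx}$,*

$$
\mathrm{Reg}(\mathrm{RMD},\ell_{1:T})\le D+\sum_{\text{dyadic }n<T}\Omega_n(F_n/n).
$$

*Proof.* Fix a dyadic $n$. Let $\mathbf w\in\partial\Psi_j(\mathbf x)$ and $\|\mathbf g\|_\star\le1$. Use convexity, then the subgradient inequality, then the definition of $\Psi_{j+1}$:

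$$
\begin{aligned}
\Psi_j(\mathbf x-\mathbf g)+\langle\mathbf g,\mathbf w\rangle
&\le\tfrac12\Psi_j(\mathbf x-2\mathbf g)+\tfrac12\big(\Psi_j(\mathbf x)+\langle2\mathbf g,\mathbf w\rangle\big)\\
&\le\tfrac12\Psi_j(\mathbf x-2\mathbf g)+\tfrac12\Psi_j(\mathbf x+2\mathbf g)\le\Psi_{j+1}(\mathbf x).
\end{aligned}
$$

Sum this over the rounds $n<t\le n'$, where $n'=\min\{2n,T\}$. Since $\Psi_j\ge F_n^*$, every $\mathbf u\in\mathcal W$ satisfies

$$
\sum_{n<t\le n'}\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle-F_n(\mathbf u)\le\Psi_n(0)=\Omega_n(F_n/n)-\min F_n .
$$

The equality holds because $F_n^*(\mathbf z)=n\,(F_n/n)^*(\mathbf z/n)$. By convexity of the losses,

$$
\sum_{n<t\le n'}\ell_t(\mathbf w_t)\le\Omega_n(F_n/n)+\min F_{n'}-\min F_n .
$$

Add these inequalities to $\ell_1(\mathbf w_1)\le D+\min F_1$. □

## 4 Games with Arbitrary Curvature

Proposition 3 has about $\log T$ terms, so comparing each of them with $V_T$ would lose a factor $\log T$. The next result shows that the term at scale $n$ is smaller than the value by a factor $\lambda_n$.

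**Proposition 4.** *Let $\mathcal G$ be a class of losses, $f\in\mathrm{conv}\,\mathcal G$, $0<\rho\le1$ and $1\le n\le T$. Let $Z$ be an $(n,2/n)$-walk all of whose values have norm at most $3\rho/4$. Then*

$$
V_T(\mathcal G_\rho)\ge c\,\rho^2\,\lambda_n\,n\,\mathrm{Gap}_f(Z).
$$

*Proof.* **Step 1: from a martingale to an adversary.** Let $X_0,\dots,X_T$ be a finitely valued martingale with

$$
\|X_t\|_\star\le\frac{3\rho}4,\qquad\|X_t-X_{t-1}\|_\star\le\frac\rho{4t}. \tag{4}
$$

Put $\mathbf y_t=X_{t-1}+t(X_t-X_{t-1})$. Then $\|\mathbf y_t\|_\star\le\rho$, the conditional mean of $\mathbf y_t$ is $X_{t-1}$, and $\sum_t\mathbf y_t=TX_T$.

Independently of $X$, draw $f_1,\dots,f_T$ i.i.d. from a finitely supported distribution on $\mathcal G$ with mean $f$. The adversary plays $\ell_t=f_t-\mathbf y_t\in\mathcal G_\rho$. For any strategy,

$$
\mathbb E\,\ell_t(\mathbf w_t)=\mathbb E[f(\mathbf w_t)-\langle X_{t-1},\mathbf w_t\rangle]\ge-\mathbb Ef^*(X_{t-1}).
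$$

The comparator $\mathbf u(X_T)$ has expected total loss $-T\,\mathbb Ef^*(X_T)$. Hence

$$
V_T(\mathcal G_\rho)\ge\sum_{t=1}^T\mathbb E[f^*(X_T)-f^*(X_{t-1})]=\sum_{t=1}^Tt\;\mathbb E[f^*(X_t)-f^*(X_{t-1})]. \tag{5}
$$

Every term of the last sum is nonnegative.

**Step 2: rescaling the walk.** Let $N$ be the largest dyadic integer with $6N\le\max\{n,\sqrt{6T}\}$. Then $n/12<N\le T/6$. Let $J\ge0$ be the largest integer with $2^J\le\min\{N,T/(6N)\}$. Both entries of this minimum are at least $\frac15\sqrt{T/n}$, so $J+1\ge\lambda_n/6$.

Apply Lemma 12 with this $N$ and $b=\lceil48N/(\rho n)\rceil$. We have $b\le60N/(\rho n)$ and $2nb^2/N\ge1$. The lemma gives an $(N,\rho/(24N))$-walk $Y$, with values of norm at most $3\rho/4$, such that

$$
N\,\mathrm{Gap}_f(Y)\ge\frac{N^2}{8nb^2}\,\mathrm{Gap}_f(Z)\ge c\rho^2n\,\mathrm{Gap}_f(Z). \tag{6}
$$

Extend $Y$ to all integer times by zero steps. Put $\gamma_i=\mathbb E[f^*(Y_i)-f^*(Y_{i-1})]\ge0$, so that $\sum_i\gamma_i=\mathrm{Gap}_f(Y)$.

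**Step 3: choosing windows.** For an integer $s$, let $I_0,\dots,I_J$ be consecutive intervals of integers with $|I_j|=N2^{-j}$, the first of which starts at $s+1$. Their total length is less than $2N$. If $s$ is uniform on $\{-2N+1,\dots,N\}$, then each $i\in\{1,\dots,N\}$ belongs to $I_j$ with probability $2^{-j}/3$. So we can fix $s$ such that

$$
\sum_{j=0}^J2^j\sum_{i\in I_j}\gamma_i\ge\frac{J+1}3\,\mathrm{Gap}_f(Y). \tag{7}
$$

**Step 4: crossing the windows ever more slowly.** Let epoch $j$ consist of the rounds $3\cdot2^jN<t\le6\cdot2^jN$, for $0\le j\le J$. All epochs end by round $T$.

Start $X$ at the random point $Y_s$ and hold it there until epoch $0$. In epoch $j$, perform the steps of $Y$ indexed by $I_j$. Subdivide each of them by $2^j$, and take one small step per round. If these steps finish early, wait for the next epoch. If they do not finish within the epoch, keep $X$ constant from then on. Also keep $X$ constant after epoch $J$. The result is a finitely valued martingale satisfying (4).

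The time needed for window $I_j$ has mean $|I_j|4^j=2^jN$ and variance at most $|I_j|16^j$. By Chebyshev's inequality, it exceeds the epoch length $3\cdot2^jN$ with probability at most $1/(4|I_j|)$. These probabilities sum to at most $\frac12$, because $2^J\le N$.

Thus the event that all windows finish has probability at least $\frac12$. It depends only on the durations, so it is independent of the signs of $Y$. On this event, $X$ moves in epoch $j$ from $Y_{\min I_j-1}$ to $Y_{\max I_j}$. By (2) and $\Delta_f\ge0$, the expected increase of $f^*(X)$ in epoch $j$ is at least

$$
\tfrac12\,\mathbb E\,\Delta_f\big(Y_{\max I_j},Y_{\min I_j-1}\big)=\tfrac12\sum_{i\in I_j}\gamma_i .
$$

Each round of epoch $j$ has weight at least $3\cdot2^jN$ in (5). Together with (7), this gives

$$
V_T(\mathcal G_\rho)\ge\tfrac12(J+1)\,N\,\mathrm{Gap}_f(Y).
$$

Now use (6) and $J+1\ge\lambda_n/6$. □

We can now prove the main result.

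**Theorem 5.** *There is a universal constant $C_0$ such that every curvature class $\mathcal F$ satisfies*

$$
\frac1{C_0}\max_{n\le T}\lambda_n\mathcal R_n(\mathcal F)\le V_T(\mathcal F)\le\mathrm{Reg}_T(\mathrm{RMD},\mathcal F)\le3\sum_{\text{dyadic }n<T}\mathcal R_n(\mathcal F). \tag{8}
$$

*In particular,*

$$
\mathrm{Reg}_T(\mathrm{RMD},\mathcal F)\le C\log\log T\cdot V_T(\mathcal F).
$$

*Proof.* Write $\mathcal F=\mathcal G_{2/3}$, and recall that $\mathcal R_n(\mathcal F)=\mathcal R_n(\mathcal G)$. Apply (3) to a member of $\mathcal G$, with $h=2$ and $\|\mathbf g\|_\star\le\frac13$. This gives

$$
\mathcal R_1(\mathcal F)\ge2D/3. \tag{9}
$$

The upper bound in (8) now follows from Proposition 3.

For the lower bound, take $f\in\mathrm{conv}\,\mathcal G$ and an $(n,2/n)$-walk $Z$. Lemma 12 with $b=12$ and $N=n$ gives an $(n,1/(6n))$-walk whose gap is at least $\mathrm{Gap}_f(Z)/576$. By Lemma 13, we can translate this walk to start at a point of norm at most $\frac13$ without decreasing its gap. All its values then have norm at most $\frac12=\frac34\cdot\frac23$. Proposition 4 with $\rho=\frac23$ gives $V_T(\mathcal F)\ge c\lambda_nn\,\mathrm{Gap}_f(Z)$, as required.

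The last assertion follows from (8) and (1). □

It follows that a small value forces curvature.

**Corollary 6.** *Let $\mathcal F$ be a curvature class and put $\bar V=C_0V_T(\mathcal F)$. For all $\ell\in\mathcal F$, $\mathbf u,\mathbf w\in\mathcal W$, $\mathbf g\in\partial\ell(\mathbf w)$ and $1\le t\le T$,*

$$
\ell(\mathbf u)-\ell(\mathbf w)-\langle\mathbf g,\mathbf u-\mathbf w\rangle\ge\frac{\lambda_t}{16\bar V}\|\mathbf u-\mathbf w\|^2-\frac{20\bar V}{t\lambda_t}. \tag{10}
$$

*Let $\sigma\ge0$ be the largest number such that all members of $\mathcal F$ are $(\sigma,2)$-uniformly convex. Then, with the convention $1/0=\infty$,*

$$
\frac c\sigma\le\liminf_{T\to\infty}\frac{V_T(\mathcal F)}{\log T}\le\limsup_{T\to\infty}\frac{V_T(\mathcal F)}{\log T}\le\frac C\sigma .
$$

*Proof.* Let $\Delta$ be the left side of (10), let $r=\|\mathbf u-\mathbf w\|>0$, and put $R=\bar V/\lambda_t\ge\mathcal R_t(\mathcal F)$. Apply Lemma 12 to the walk in (3), with $N=t$ and $b=\lceil ht/2\rceil$. It yields a $(t,2/t)$-walk, whose gap is at most $R/t$. Since $\lceil2b^2/t\rceil\le5+h^2t$, we obtain

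$$
hr-\Delta\le4R\,(5/t+h^2).
$$

The choice $h=r/(8R)$ proves (10).

Let $K$ denote the lower limit. It is positive by (8) and (9). If it is finite, take $t=\lceil\sqrt T\rceil$ in (10) and pass to the limit along a subsequence attaining $K$. We get $\Delta\ge r^2/(32C_0K)$ for all $\ell,\mathbf u,\mathbf w,\mathbf g$. Applying this at an intermediate point of a segment shows that $\sigma\ge1/(16C_0K)$.

Conversely, if $\sigma>0$, then every $f\in\mathrm{conv}\,\mathcal F$ satisfies $\Delta_f(\mathbf y,\mathbf z)\le\|\mathbf y-\mathbf z\|_\star^2/(2\sigma)$. Summing over the steps of a walk gives $\mathcal R_n(\mathcal F)\le2/\sigma$. Now apply (8). □

## 5 General Convex-Lipschitz Games

A class may also be easy because its linear parts are restricted. For such classes we compare RMD with the value of an arbitrarily small enlargement. The example in the introduction shows that the enlargement cannot be omitted.

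**Theorem 7.** *Let $\mathfrak B$ be superreflexive and $0<\rho\le1$. There is a finite $A$, depending only on $\mathfrak B$ and $\rho$, such that every nonempty $\mathcal F\subseteq\mathrm{cvx}$ satisfies*

$$
\mathrm{Reg}_T(\mathrm{RMD},\mathcal F)\le\frac C{\rho^2}\log\log T\cdot V_T(\mathcal F_\rho)+AD .
$$

*Proof.* Put $j_n=\lfloor\rho n/(12m_n)\rfloor$. We claim that, for $f\in\mathrm{conv}\,\mathcal F$ and $n\le T$,

$$
\Omega_n(f)\le\frac{C\,V_T(\mathcal F_\rho)}{\rho^2\lambda_n}+2Dn\,2^{-j_n}. \tag{11}
$$

If $n<8/\rho$, then $j_n=0$, and (11) follows from (2) and $\Delta_f(\mathbf y,\mathbf z)\le D\|\mathbf y-\mathbf z\|_\star$.

Otherwise, let $Z$ be an $(n,2/n)$-walk from $0$. Let $\tau$ be the first time its norm exceeds $\rho/2$, or $n$ if there is no such time. The stopped walk has values of norm at most $3\rho/4$. By Proposition 4, $n$ times its gap is at most the first term of (11).

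By (2), the remaining part of the gap is at most $D\,\mathbb E\|Z_n-Z_\tau\|_\star\le2D\,\mathbb P(\tau<n)$. Lemma 14 bounds this probability by $2^{-j_n}$, which proves (11).

Since $m_n=O(n^{1-\delta})$ for some $\delta>0$, the sum of $n2^{-j_n}$ over dyadic $n$ is finite. The theorem follows from Proposition 3 and (1). □

For the rates that usually occur, even the factor $\log\log T$ disappears.

**Corollary 8.**

1. *Let $\alpha,\beta\ge0$, not both zero. If a curvature class has $V_T(\mathcal F)=O(T^\alpha\log^\beta T)$, then $\mathrm{Reg}_T(\mathrm{RMD},\mathcal F)=O(T^\alpha\log^\beta T)$.*
2. *If $\mathfrak B$ is superreflexive, the same conclusion holds for any $\mathcal F\subseteq\mathrm{cvx}$ with $V_T(\mathcal F_\rho)=O(T^\alpha\log^\beta T)$ for some $\rho>0$.*
3. *Let $\mathfrak B$ be superreflexive and let $\mathcal G$ be any class of $\frac12$-Lipschitz losses. For all but countably many $\rho\in(0,\frac12]$, RMD attains on $\mathcal G_\rho$ the minimax exponent $\limsup_T\log(1+V_T(\mathcal G_\rho))/\log T$.*

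*Proof.* For the first two claims, bound the term at scale $n$ in Proposition 3 by (8) or (11). Use the horizon $16n$ if $\alpha>0$, and the horizon $16n^2$ if $\alpha=0$. Apart from a summable error, the term is then $O(n^\alpha\log^\beta(en))$ or $O(\log^{\beta-1}(en))$, respectively. Sum over dyadic $n<T$.

For the third claim, the minimax exponent is nondecreasing in $\rho$. So it is right-continuous outside a countable set. Apply Theorem 7 to $\mathcal G_\rho$ and its enlargements $\mathcal G_{\rho+\varepsilon}$, and let $\varepsilon\to0$. □

For example, take linear losses on a Euclidean ball, with gradients in a convex set at positive distance from the origin. Following the leader gives logarithmic regret [21], and still does after a small enlargement. So RMD has logarithmic regret here too, although these losses have no curvature.

## 6 The Price of Universality

We now show that the factor in Theorem 5 is optimal. The hard classes have a shallow dip in curvature near one point. A player who knows that point can hedge towards it. Against a player who does not, the adversary can let the dip follow the leader.

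**Theorem 9.** *Let $\mathcal W=[-1,1]$ and let $T$ be sufficiently large. There are curvature classes $\mathcal F^a$, $a\in[-1,1]$, with $V_T(\mathcal F^a)\le C\log T$ for every $a$, such that every strategy $W$ satisfies*

$$
\sup_a\ \mathrm{Reg}_T(W,\mathcal F^a)\ge c\log T\,\log\log T .
$$

*Proof.* Put $H=\log T$ and $\sigma(r)=H^{-1}\log(e+r\sqrt T)$. On $[0,2]$ the function $\sigma$ is increasing and concave, with values in $[1/H,1]$. Let $\mathcal H^a$ consist of the functions $f$ with Lipschitz derivative such that $f'(0)=0$ and

$$
\sigma(|u-a|)\le f''(u)\le1\quad\text{for almost every }u .
$$

These functions are 1-Lipschitz, so $\mathcal F^a=\frac13(\mathcal H^a)_2$ is a curvature class. We work with $(\mathcal H^a)_2$, which multiplies all regrets by three.

**The player knows $a$.** Let $\ell\in(\mathcal H^a)_2$ and $u,w\in[-1,1]$. Write $d=|u-w|$ and $r=|u-a|$. We claim that

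$$
\ell(u)-\ell(w)-\ell'(w)(u-w)\ge\int_0^ds\,\sigma(|s-r|)\,ds\ge\frac{\sigma(r)\,d^2}{64}. \tag{12}
$$

The first inequality is Taylor's formula. For the second, $|s-r|\ge r/2$ holds on $[0,d/4]$ when $d\le2r$, and on $[3d/4,d]$ otherwise. Also $\sigma(r/2)\ge\sigma(r)/2$.

Take as experts the points of $a+T^{-1/2}\mathbb Z$ in $[-1,1]$, together with $\pm1$. Give expert $u$ the weight and rate

$$
\pi^u=\tfrac12\big(e+|u-a|\sqrt T\big)^{-2},\qquad\eta_u=\sigma(|u-a|)/576 .
$$

The weights sum to less than one, and $\log(1/\pi^u)\le3H\sigma(|u-a|)$. Since $|\ell_t'|\le3$, Lemma 15 gives

$$
\sum_t\ell_t'(w_t)(w_t-u)\le1728H+\frac{\sigma(|u-a|)}{64}\sum_t(w_t-u)^2 .
$$

By (12), the regret against every expert is at most $1728H$.

The minimizer of $\sum_t\ell_t$ is either an endpoint or a stationary point within $T^{-1/2}$ of an expert. As $\ell_t''\le1$, some expert has total loss within $\frac12$ of the minimum. This proves the upper bound.

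**The player does not know $a$.** Define

$$
r_t=\min\{1,\,32H\sqrt T/t\},\qquad\sigma_t=\sigma(2r_t),\qquad A_t=\sigma_1+\dots+\sigma_t .
$$

Using $\sum_{s\le t}\log(t/s)\le t$, we have

$$
\frac tH\le A_t\le\frac tH\log\frac{67eHT}t. \tag{13}
$$

Let $t_0=\lceil T^{3/4}\rceil$, so that $r_t<1$ for $t\ge t_0$ when $T$ is large. Put $b_t=\sum_{t_0<s\le t}\epsilon_s/A_s$. Let $\tau$ be the first $t$ such that $|b_t-b_{s-1}|>r_s/2$ for some $s\in(t_0,t]$, or $T$ if there is none.

For dyadic $n\le T$, Kolmogorov's inequality and (13) give

$$
\mathbb P\Big(\max_{t\ge n-1}|b_t-b_{n-1}|>\frac{4H\sqrt T}n\Big)\le\frac n{8T}.
$$

With probability at least $\frac34$ none of these events occurs. In that case $|b_t-b_{s-1}|\le16H\sqrt T/s$ for all $s\le t$. Hence $\mathbb P(\tau=T)\ge\frac34$.

Set $\xi_t=\epsilon_t\mathbf 1\{t_0<t\le\tau\}$ and $z_t=\sum_{s\le t}\xi_s/A_s$. The step taken at time $\tau$ has size at most $H/\tau$, which is at most $r_s/2$ for $t_0<s\le\tau$. Since $z_t=0$ for $t\le t_0$ and $r_s$ is nonincreasing, every outcome satisfies

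$$
|z_t-z_{s-1}|\le r_s\qquad(1\le s\le t\le T). \tag{14}
$$

In particular $|z_t|\le1$.

Define $\phi_t$ by $\phi_t(0)=\phi_t'(0)=0$, with $\phi_t''=\sigma_t$ on $[-r_t,r_t]$ and $\phi_t''=1$ elsewhere. The adversary plays

$$
\ell_t(u)=\phi_t(u-z_{t-1})-\xi_t\,(u-z_{t-1}).
$$

Put $a=z_T$. If $|u-z_{t-1}|\le r_t$, then $|u-a|\le2r_t$ by (14). Thus $\sigma(|u-a|)\le\ell_t''(u)\le1$ almost everywhere. Also $|\ell_t'(0)|\le2$. So the whole sequence lies in $(\mathcal H^a)_2$.

The $\xi_t$ are martingale differences, so $\mathbb E\,\ell_t(w_t)\ge0$ for every strategy. Completing the square and inducting on $t$ gives

$$
\sum_{s\le t}\Big(\frac{\sigma_s}2(u-z_{s-1})^2-\xi_s(u-z_{s-1})\Big)=\frac{A_t}2(u-z_t)^2-\sum_{s\le t}\frac{\xi_s^2}{2A_s}.
$$

By (14), the left side at $t=T$ and $u=a$ equals $\sum_s\ell_s(a)$. The expected regret is therefore at least

$$
\frac38\sum_{t_0<t\le T}\frac1{A_t}\ \ge\ \frac{3H}8\sum_{t_0<t\le T}\frac1{t\log(67eHT/t)}\ \ge\ cH\log H .
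$$

Some outcome attains this expectation, and its losses all lie in one class. □

## 7 Uniformly Convex-Lipschitz Games

In this section $\mathcal W$ is the unit ball of a reflexive space. Fix $\sigma_t\ge0$ and $q_t\ge2$. Consider the game in which $\ell_t$ must be 1-Lipschitz and $(\sigma_t,q_t)$-uniformly convex. Define

$$
\delta_n(r)=\sum_{t\le n}\frac{\sigma_t}{q_t}r^{q_t},\qquad B_n=\max_{0\le r\le1}\{m_nr-\delta_n(r)\},\qquad S_T=\sum_{\text{dyadic }n\le T}B_n .
$$

**Theorem 10.**

1. *RMD, which is not told the $\sigma_t$ or the $q_t$, has regret at most $CS_T$.*
2. *Suppose $\mathfrak B$ has M-cotype $q_-$, and $q_-\le q_t\le q_+<\infty$ for all $t$. There are $\bar\sigma,c'>0$, depending only on $\mathfrak B,q_-,q_+$, with the following property. If all $\sigma_t\le\bar\sigma$, then every strategy has worst-case regret at least $c'S_T$, even if it knows the $\sigma_t$ and $q_t$ in advance.*

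*Proof.* We use repeatedly that $\delta_n(\theta r)\le\theta^2\delta_n(r)$ for $0\le\theta\le1$.

**Upper bound.** Let $\mathbf u_n$ minimize $F_n$. Uniform convexity gives $F_n(\mathbf u)-F_n(\mathbf u_n)\ge\delta_n(\|\mathbf u-\mathbf u_n\|)$. With $\Lambda=\max\{2,\|\mathbf y\|_\star/m_n\}$, it follows that

$$
F_n^*(\mathbf y)-F_n^*(0)-\langle\mathbf y,\mathbf u_n\rangle\le\max_{0\le r\le2}\{\Lambda m_nr-\delta_n(r)\}\le\Lambda^2B_n .
$$

If $\mathbf y$ is the endpoint of an $(n,2)$-walk from $0$, then $\mathbb E\Lambda^2\le C$ by Lemma 14. Hence $\Omega_n(F_n/n)\le CB_n$.

Uniform convexity and the Lipschitz bound along a diameter give $\sigma_1/q_1\le1$. So $B_1\ge\frac14$, which absorbs the term $D=2$ in Proposition 3.

**Lower bound.** We first construct the curved parts of the losses. Let $\psi$ be the $(1,q_-)$-uniformly convex function from Section 2.2. For $q\in[q_-,q_+]$, put $\psi_q=(4q_-\psi)^{q/q_-}$.

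For $0\le y\le x$ and $s\ge1$ we have $(x-y)^s\le x^s-y^s$. Together with the convexity of $x^s$, this gives

$$
\psi_q\Big(\frac{\mathbf u+\mathbf v}2\Big)\le\frac{\psi_q(\mathbf u)+\psi_q(\mathbf v)}2-\|\mathbf u-\mathbf v\|^q .
$$

For a convex function, the deficit at weight $\theta$ is at least $2\min\{\theta,1-\theta\}$ times the deficit at the midpoint. So $\psi_q$ is $(1,q)$-uniformly convex. There is a $K$, depending only on $\mathfrak B,q_-,q_+$, such that $0\le\psi_q\le K\|\cdot\|^q/q$ and $\psi_q$ is $K$-Lipschitz on the ball of radius two. Put $\bar\sigma=1/(2K)$.

Next we choose the scales at which the comparator will move. For $2^k\le T$, write $\mu_k=m_{2^k}$ and let $r_k$ attain the maximum defining $B_{2^k}$. Both $B_{2^k}$ and $\delta_{2^k}(r_k)$ are at most $\mu_kr_k$.

Call $k$ *selected* if $2^{k/4}r_k\ge2^{j/4}r_j$ for all later indices $j$. For any $k$, the first selected $j\ge k$ satisfies $r_k\le2^{(j-k)/4}r_j$. Lemma 14 gives $\mu_k\le C2^{-(j-k)/2}\mu_j$. Summing a geometric series,

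$$
S_T\le C\sum_{k\text{ selected}}\mu_kr_k. \tag{15}
$$

Fix $0<\gamma\le\frac17$. Put $s_k=\gamma r_k$ for selected $k$, and $s_k=0$ otherwise. For selected $k$ we have $\sum_{j\ge k}s_j\le7\gamma r_k\le1$.

Let epoch $k$ consist of the rounds $2^{k-1}<t\le2^k$. Independently in each epoch, run a walk from $0$ with increments $\mathbf d_t$ of norm at most one, whose endpoint $M_k$ satisfies $\mathbb E\|M_k\|_\star\ge\mu_k/4$. Such a walk exists by Lemma 14.

Let $\mathbf v_k$ be a unit vector norming $M_k$. Put $\mathbf a_k=\sum_{j<k}s_j\mathbf v_j$ and $\mathbf a=\sum_js_j\mathbf v_j$. These points lie in $\mathcal W$. In epoch $k$ the adversary plays

$$
\ell_t(\mathbf u)=\sigma_t\psi_{q_t}(\mathbf u-\mathbf a_k)-\tfrac12\langle\mathbf d_t,\mathbf u\rangle .
$$

After the last epoch it plays $\sigma_t\psi_{q_t}(\mathbf u-\mathbf a)$. All these losses are admissible, and $\mathbb E\,\ell_t(\mathbf w_t)\ge0$ for every strategy.

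We compare with $\mathbf a$. Independence of the epochs gives $\mathbb E\langle M_k,\mathbf a\rangle=s_k\mathbb E\|M_k\|_\star$. Charge the curvature terms of epoch $j$ to the first selected $k\ge j$, for which $\|\mathbf a-\mathbf a_j\|\le7\gamma r_k$. The total charged to $k$ is at most

$$
K\,\delta_{2^k}(7\gamma r_k)\le49K\gamma^2\mu_kr_k .
$$

So the expected regret is at least

$$
\Big(\frac\gamma8-49K\gamma^2\Big)\sum_{k\text{ selected}}\mu_kr_k .
$$

Choose $\gamma$ small in terms of $K$ and apply (15). □

Let $\mathrm{cvx}_{q,L}$ be the class of $L$-Lipschitz, $(1,q)$-uniformly convex losses, and let $p=q/(q-1)$. Suppose $\mathfrak B$ is superreflexive and $q>q^\star$. Theorem 11 of the report [1] has lower exponent $1-p+p/p^\star$ and upper exponent $\min\{2-p,1/p^\star\}$ for this game.

After dividing the losses by $L$, we have $B_n\le\frac1pm_n^p(L/n)^{p-1}$, with equality once $m_n\le n/L$. Theorem 10 therefore gives

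$$
V_T(\mathrm{cvx}_{q,L})=T^{\,1-p+p/p^\star+o(1)}
$$

for every fixed $L$ that is large enough in terms of $\mathfrak B$ and $q$. The upper bound holds whenever the class is nonempty. In a Hilbert space the value is $\Theta(T^{1-p/2})$ for $q>2$ and such $L$, in agreement with the stochastic rate of [17].

## 8 Efficient Player Strategy in Hilbert Space

The potentials of Algorithm 1 may be hard to compute. In a Hilbert space, inequality (10) lets us avoid them. It says that a game of value $V$ behaves in round $t$ like a strongly convex game with parameter of order $\lambda_t/V$. We build this profile into the surrogate losses of [8, 9]. Let $\Pi$ denote the projection onto $\mathcal W$.

**Algorithm 2** (Parameters: $T$, $D$)

- For $0\le i\le I=\lceil\log_2T\rceil$, set $\eta_i=2^{-i}/(2D\lambda_1)$ and $\pi_1^i=1/(I+1)$, and choose $\mathbf v_1^i\in\mathcal W$.
- For $t=1,\dots,T$:
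  - Play $\mathbf w_t=\sum_i\pi_t^i\eta_i\mathbf v_t^i\big/\sum_i\pi_t^i\eta_i$, and receive $\mathbf g_t\in\partial\ell_t(\mathbf w_t)$ with $\|\mathbf g_t\|\le1$.
  - Set $\pi_{t+1}^i=\pi_t^i\big(1+\eta_i\langle\mathbf g_t,\mathbf w_t-\mathbf v_t^i\rangle\big)$.
  - Set $\mathbf v_{t+1}^i=\Pi\Big(\mathbf v_t^i-\dfrac{\mathbf g_t+2\eta_i\lambda_t(\mathbf v_t^i-\mathbf w_t)}{2\eta_i(\lambda_1+\dots+\lambda_t)}\Big)$.

Each round uses one subgradient and $O(\log T)$ projections.

**Theorem 11.** *If $\mathfrak B$ is a Hilbert space, then Algorithm 2 has regret at most $C\log\log T\cdot V_T(\mathcal F)$ on every curvature class $\mathcal F$.*

*Proof.* Let $\bar V=C_0V_T(\mathcal F)$. By (8) and (9), $\bar V\ge\frac23D\lambda_1$, so $1/(16\bar V)\le\eta_0$. If $1/(16\bar V)<\eta_I$, then $\bar V>DT/8$, and the trivial regret bound $DT$ suffices. Otherwise choose $i$ such that $\eta=\eta_i$ lies in $[1/(32\bar V),1/(16\bar V)]$.

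Consider the surrogate losses

$$
s_t(\mathbf v)=\langle\mathbf g_t,\mathbf v-\mathbf w_t\rangle+\eta\lambda_t\|\mathbf v-\mathbf w_t\|^2 .
$$

They are $2\eta\lambda_t$-strongly convex, and their gradients on $\mathcal W$ have norm at most two. The points $\mathbf v_t^i$ perform projected gradient descent on them.

For $\kappa_t$-strongly convex losses with gradients bounded by $G$, gradient descent with steps $1/(\kappa_1+\dots+\kappa_t)$ has regret at most $\sum_tG^2/(2(\kappa_1+\dots+\kappa_t))$ [7]. Since $\lambda_1+\dots+\lambda_t\ge t\lambda_t$, every $\mathbf u\in\mathcal W$ satisfies

$$
\sum_t\big(s_t(\mathbf v_t^i)-s_t(\mathbf u)\big)\le\frac1\eta\sum_t\frac1{t\lambda_t}.
$$

Lemma 15 and $\lambda_t\ge1$ give $-\sum_ts_t(\mathbf v_t^i)\le\eta^{-1}\log(I+1)$. Finally, (10) gives

$$
\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\le-s_t(\mathbf u)+\frac{20\bar V}{t\lambda_t}.
$$

Combining the three inequalities, the regret is at most

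$$
32\bar V\log(I+1)+52\bar V\sum_t\frac1{t\lambda_t}.
$$

The claim follows from (1). □

## 9 Discussion

Our results concern fast rates that survive the addition of linear functions. Exp-concavity is not of this kind, because it ties the curvature of a loss to the direction of its gradient. So we do not recover the $O(d\log T)$ bound of [3] for such losses. It would be interesting to find a smaller family of perturbations that preserves exp-concavity and still permits a universal strategy.

Algorithm 1 sees entire loss functions, and we make no claim about its running time. Algorithm 2 is efficient, but we have analyzed it only for curvature classes in Hilbert space. We do not know whether gradients suffice in every Banach space. Both algorithms assume a known Lipschitz bound, so the convex-bounded game of [1] lies outside their scope. Finally, we have not shown that the factor $\rho^{-2}$ in Theorem 7 is optimal.

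## Appendix

The first two lemmas let us change the step size and the starting point of a walk.

**Lemma 12.** *Let $f$ be a loss, $Z$ an $(n,h)$-walk, and $b,N$ positive integers. There is an $(N,h/b)$-walk $Y$, with values in the convex hull of the values of $Z$, such that*

$$
\mathrm{Gap}_f(Y)\ge\frac{\mathrm{Gap}_f(Z)}{2\lceil2nb^2/N\rceil}.
$$

*Proof.* Subdivide every step of $Z$ by $b$. Keep the first $2nb^2$ small steps, adding zero steps if the walk finishes earlier. By Markov's inequality, the walk finishes with probability at least $\frac12$. This event is independent of the signs of $Z$. By (2) and $\Delta_f\ge0$, the new walk has gap at least

$$
\tfrac12\,\mathbb E\,\Delta_f(Z_n,Z_0)=\tfrac12\,\mathrm{Gap}_f(Z).
$$

Cut it into $\lceil2nb^2/N\rceil$ blocks of $N$ steps, padding the last block with zero steps. Its gap is the sum of the expected conditional gaps of the blocks. Let $Y$ be the block, conditioned on a value of its past, for which the conditional gap is largest. □

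**Lemma 13.** *Let $f$ be an $L$-Lipschitz loss. Every walk $Z$ has a translate $Z'$ with $\|Z_0'\|_\star\le L$ and $\mathrm{Gap}_f(Z')\ge\mathrm{Gap}_f(Z)$.*

*Proof.* Extend $f$ to an $L$-Lipschitz convex function on $\mathfrak B$, and let $\mathbf w=\mathbf u(Z_0)$. The subdifferential sum rule gives $Z_0=\mathbf g+\boldsymbol\nu$. Here $\mathbf g$ is a subgradient of the extension at $\mathbf w$, and $\langle\boldsymbol\nu,\mathbf u-\mathbf w\rangle\le0$ for all $\mathbf u\in\mathcal W$. Then $\|\mathbf g\|_\star\le L$, and

$$
f^*(Z_0+\mathbf y)\le f^*(\mathbf g+\mathbf y)+\langle\boldsymbol\nu,\mathbf w\rangle
$$

for all $\mathbf y$, with equality at $\mathbf y=0$. Take $Z'=Z-\boldsymbol\nu$. □

The remaining two lemmas are standard, and we prove them for completeness.

**Lemma 14.** *We have $m_n\ge1$, $m_{2n}\le2m_n$ and $m_{kn}\ge c\sqrt k\,m_n$. Every $(n,1)$-walk from $0$ satisfies, for all integers $j\ge0$,*

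$$
\mathbb P\Big(\max_{i\le n}\|Z_i\|_\star\ge3jm_n\Big)\le2^{-j}.
$$

*Proof.* The first two inequalities follow from a single step and from the triangle inequality.

For the third, replace step $i$ of a walk by $k$ independent steps $\pm\mathbf x_i$, with total $U_i\mathbf x_i$. Let $\epsilon_i$ be the sign of $U_i$, with ties decided by the first of the $k$ signs. The $\epsilon_i$ are uniform and independent of the $|U_i|$. Conditional Jensen gives $m_{kn}\ge\mathbb E|U_1|\,m_n\ge c\sqrt k\,m_n$.

For the tail bound, mark the successive times at which the walk is at distance at least $2m_n$ from its position at the previous mark, starting from time $0$. By Doob's inequality, each further mark has conditional probability at most $\frac12$. The displacement from one mark to the next is less than $2m_n+1\le3m_n$. So reaching norm $3jm_n$ requires at least $j$ marks. □

**Lemma 15** (Gaillard, Stoltz and van Erven [18])**.** *Finitely many experts propose points $\mathbf v_t^i\in\mathcal W$. They have rates $\eta_i>0$ and initial weights $\pi_1^i>0$ with sum at most one. Play*

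$$
\mathbf w_t=\frac{\sum_i\pi_t^i\eta_i\mathbf v_t^i}{\sum_i\pi_t^i\eta_i},
$$

*and update $\pi_{t+1}^i=\pi_t^i(1+\eta_ia_t^i)$, where $a_t^i=\langle\mathbf g_t,\mathbf w_t-\mathbf v_t^i\rangle$. If $|\eta_ia_t^i|\le\frac12$ throughout, then every $i$ satisfies*

$$
\sum_ta_t^i\le\frac{\log(1/\pi_1^i)}{\eta_i}+\eta_i\sum_t(a_t^i)^2 .
$$

*Proof.* The choice of $\mathbf w_t$ gives $\sum_i\pi_t^i\eta_ia_t^i=0$, so the total weight is constant. Hence $\pi_{T+1}^i\le1$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. □
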